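# Limits of Lift-and-Convexification with Additional Variables: Root Bounds for Big-M Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lift-and-convexification reformulation (LCR) of Wu, Sun, Li and Zheng attains the best perspective bound with a linearly constrained convex quadratic model. We determine how much can be gained by allowing any number of additional variables and linear constraints. The setting is subset selection with a strictly convex loss and bounds $|x_i|\le M$, as $M\to\infty$. Root bounds are measured above the least-squares residual, and reformulations must preserve the objective value at every feasible point.

When the additional variables enter the objective linearly, we give a max–min formula for the best root bound. For $n$ variables with nonnegative fixed costs and no cardinality constraint, the worst-case ratio of this bound to the LCR bound is exactly $\sqrt n$. With equal costs it is $\sqrt{(\ln n)/2}+O(1)$, and in terms of the condition number $\kappa$ it is $\sqrt{(\ln\kappa)/2}+O(1)$. In the same setting, each additional variable entering the objective quadratically gains at most one fixed cost, and this is tight. With a fixed cardinality limit of at least two, the worst-case ratio becomes $\Theta(n)$.

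## 1 Introduction

This paper concerns the mixed-integer quadratic program (MIQP)

$$
\begin{aligned}
({\rm S}_M)\quad \min\ & f(x,y)=(x-\hat x)^TQ(x-\hat x)+h^Ty\\
{\rm s.t.}\ & e^Ty\le K,\\
&-My_i\le x_i\le My_i,\quad y_i\in\{0,1\},\quad i=1,\dots,n,
\end{aligned}
$$

where $Q\succ0$, $h\ge0$, and $K$ is an integer with $2\le K\le n$. When $K=n$ the first constraint is redundant, and we speak of the *fixed-cost* problem.

The main application is subset selection in regression. If $A$ has full column rank, then $\|Ax-b\|^2$ equals the quadratic part of $f$ plus the least-squares residual, with $Q=A^TA$. The case $h=0$ is cardinality constrained regression. The fixed-cost problem with equal $h_i$ is $\ell_0$-penalized regression. In both models $M$ is an artificial large number, and the continuous relaxation bound tends to zero as $M\to\infty$.

Wu, Sun, Li and Zheng [13] strengthen such models by adding to $f$ a quadratic function of $(x,y)$ that vanishes at feasible points. Their LCR has $2n$ parameters and remains a linearly constrained convex MIQP. The customary way to strengthen it further while keeping this form is to linearize. One introduces variables for products such as $x_iy_j$ and $y_iy_j$, moves part of the objective onto them, and adds valid inequalities. We ask how much all constructions of this kind can achieve, without limiting their size or the time spent finding them.

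Let $V_{\rm lcr}$ and $V_{\rm lin}$ be the limits, as $M\to\infty$, of the best LCR bound and of the best bound with linearly entering variables. Our results on $V_{\rm lin}/V_{\rm lcr}$ are as follows, where $\kappa$ is the condition number of $Q$.

| Instances | Upper bound | Reached by examples |
|---|---|---|
| $K=n$, equal positive costs | $\sqrt{(\ln n)/2}+4$ | $\sqrt{(\ln n)/2}-o(1)$ |
| $K=n$, in terms of $\kappa$ | $\sqrt{(\ln\kappa)/2}+4$ | $\sqrt{(\ln\kappa)/2}-o(1)$ |
| $K=n$, in terms of $n$ | $\sqrt n$ | $\sqrt n-\epsilon$, for every $\epsilon>0$ |
| $2\le K<n$ | $4n$ | $(n-K)/(2K)$, for even $n$ |

In contrast, the ratio of the optimal value to $V_{\rm lin}$ is unbounded already for $n=2$. Linearization can therefore leave almost the whole gap open, and we also bound what quadratically entering variables can add in the fixed-cost problem.

Section 2 reviews earlier work. Section 3 defines the class of reformulations and bounds their strength. Section 4 proves the first three rows of the table, and Section 5 proves the last. Section 6 concludes.

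*Notation:* We write $e$ for the all-one vector, $e_j$ for a unit vector, $\circ$ for the entrywise product, and $\|a\|_A^2=a^TAa$. Throughout, $\Sigma=Q^{-1}$ and $z=e-y$. The feasible set of $({\rm S}_M)$ is $F_M$, and $\mathcal Y=\{y\in\{0,1\}^n: e^Ty\le K\}$. For a quadratic function $s(x,y)$, the terms of degree two in $x$ are written $x^Ts_{xx}x$. We often use the Schur product theorem: $A\circ B\succeq0$ whenever $A,B\succeq0$.

## 2 Literature review and related work

The perspective reformulation of Frangioni and Gentile [8] replaces $\rho_ix_i^2$ by $\rho_ix_i^2/y_i$, where $\rho\ge0$ and $Q\succeq{\rm diag}(\rho)$. Zheng, Sun and Li [14] find the best $\rho$ by semidefinite programming (SDP). The LCR instead uses the objective

$$
f_{u,v}(x,y)=f(x,y)+\sum_i\big[u_ix_i(y_i-1)+v_i(y_i^2-y_i)\big].
$$

Let $\beta_{\rm lcr}(M)$ be the supremum of its continuous relaxation bound over all $(u,v)$ for which $f_{u,v}$ is convex.

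**Theorem 1** (Wu et al. [13]). *The bound $\beta_{\rm lcr}(M)$ equals the continuous relaxation bound of the best perspective reformulation.*

Our proofs do not use Theorem 1, but it allows our results to be read as comparisons with the perspective bound. Frangioni, Furini and Gentile [7] give another MIQP attaining that bound. Section 5 of [13] also adds squared constraint residuals. This changes nothing for $({\rm S}_M)$, because eliminating the slack variable returns a convex $f_{u,v}$. Linearized products in convex reformulations were developed by Billionnet, Elloumi and Lambert [3].

The closest other work is that of Dong, Chen and Linderoth [5]. For $\ell_0$-penalized regression, they express the best perspective bound as an SDP, interpret it through moments of rescaled Bernoulli vectors, and connect it with the Boolean quadric polytope and max-cut. Han, Gómez and Atamtürk [9] identify the optimal perspective relaxation with Shor's relaxation. Theorem 2 below is this known bound in convenient coordinates. Min–max descriptions of subset selection appear in [11].

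Stronger convexifications use nonlinear constraints. Examples are the rank-one inequalities of [2], the convex hull description of [12], and the recent conic formulations for banded matrices in [6]. We know of no earlier bound on the gain over LCR that covers linearly constrained reformulations of arbitrary size.

Two ideas in Section 4 are borrowed. Projecting a rounded vector onto linear functions of a Gaussian is a standard route to the $\pi/2$ theorem for semidefinite forms [1, 10]. Logarithmic losses between real and $0$–$1$ test vectors, and the role of vectors with entries of order $j^{-1/2}$, are familiar from Bilu and Linial [4].

## 3 Lift-and-convexification with additional variables

A *reformulation* of $({\rm S}_M)$ is a problem

$$
\min\{G(x,y,w):(x,y,w)\in\mathcal P,\ y\in\{0,1\}^n,\ w_j\in\mathbb Z\ \ (j\in\mathcal J)\},
$$

where $G$ is a convex quadratic function and $\mathcal P$ is a polyhedron. Its feasible set must project onto $F_M$. For every $(x,y)\in F_M$, the minimum over $w$ must be attained and equal $f(x,y)$. The dimension of $w$ is arbitrary, and $\mathcal P$ may include any valid linear cuts.

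The *root bound* is $\inf_{\mathcal P}G$. The *rank* is the rank of $\nabla^2_{ww}G$, which is at most the number of additional variables occurring in quadratic terms. By convexity, rank zero means that $w$ enters $G$ linearly. Let $\beta_m(M)$ be the supremum of the root bounds of reformulations of rank at most $m$.

For $\lambda\in\mathbb R^n$, define

$$
\varphi_\lambda(y)=2\hat x^T(\lambda\circ z)-\|\lambda\circ z\|_\Sigma^2+h^Ty.
$$

Expanding the square shows that, for all real $x$ and $y$,

$$
f(x,y)+2x^T(\lambda\circ z)=\|x-\hat x+\Sigma(\lambda\circ z)\|_Q^2+\varphi_\lambda(y).\tag{1}
$$

Thus $\varphi_\lambda(y)$ is the Lagrangian dual function for the constraints $x\circ z=0$. For large $M$, the optimal value of $({\rm S}_M)$ is $\min_{y\in\mathcal Y}\max_\lambda\varphi_\lambda(y)$. We will show that linearization attains precisely

$$
V_{\rm lin}:=\sup_\lambda\min_{y\in\mathcal Y}\varphi_\lambda(y).
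$$

Taking $\lambda=0$ gives $V_{\rm lin}\ge0$.

We first express the LCR bound in the same terms. Call $(p,C)$ a *moment pair* if

$$
C\succeq0,\qquad C_{ii}=p_i(1-p_i)\quad(i=1,\dots,n),\qquad e^Tp\le K.
$$

In the coordinates $(p,Y)$, where $Y=C+pp^T$, these pairs form a compact convex set. The function

$$
\Phi_\lambda(p,C)=\varphi_\lambda(p)-\lambda^T(\Sigma\circ C)\lambda
$$

is affine in $(p,Y)$ and concave in $\lambda$.

Put $q=e-p$ and $\Gamma_{ij}=C_{ij}/(q_iq_j)$, with $\Gamma_{ij}=0$ if $q_iq_j=0$. Write $\gamma_i=\Gamma_{ii}$, so that $\gamma_i=p_i/q_i$ when $q_i>0$. Substituting $\mu=\lambda\circ q$ gives

$$
\Psi(p,C):=\sup_\lambda\Phi_\lambda(p,C)
=h^Tp+\max_{{\rm supp}(\mu)\subseteq{\rm supp}(q)}\big\{2\hat x^T\mu-\mu^T(\Sigma+\Sigma\circ\Gamma)\mu\big\}.\tag{2}
$$

Let $V_{\rm lcr}$ be the infimum of $\Psi$ over moment pairs. Call a pair *interior* if $0<p_i<1$ for all $i$. An example is $p=e/(2n)$ with $C$ diagonal. Since $\Psi$ is finite and convex in $(p,Y)$, its infimum over interior pairs is also $V_{\rm lcr}$.

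**Theorem 2.** *For every $M>0$ we have $\beta_{\rm lcr}(M)\ge V_{\rm lcr}$, and $\beta_{\rm lcr}(M)\to V_{\rm lcr}$ as $M\to\infty$.*

*Proof.* Set $u=-2\lambda$. By (1),

$$
f_{u,v}(x,y)=\|x-\hat x+\Sigma(\lambda\circ z)\|_Q^2+\varphi_\lambda(y)-\sum_iv_iy_iz_i.
$$

This function is convex if and only if ${\rm diag}(v)\succeq\Sigma\circ\lambda\lambda^T$.

Fix $\lambda$, and let $\tau$ be the minimum of $\Phi_\lambda$ over moment pairs. This SDP is strictly feasible, so there are multipliers $v$ and $\pi\ge0$ with

$$
\Phi_\lambda(p,Y-pp^T)+\sum_iv_i(Y_{ii}-p_i)+\pi(e^Tp-K)\ge\tau
\quad\text{whenever }Y\succeq pp^T.
$$

Boundedness in $Y$ forces ${\rm diag}(v)\succeq\Sigma\circ\lambda\lambda^T$. Taking $(p,Y)=(y,yy^T)$ shows that $f_{u,v}\ge\tau$ whenever $e^Ty\le K$. Hence $\beta_{\rm lcr}(M)\ge\sup_\lambda\min\Phi_\lambda$, which equals $V_{\rm lcr}$ by the minimax theorem.

Conversely, take an interior pair and set

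$$
\mu=(\Sigma+\Sigma\circ\Gamma)^{-1}\hat x,\qquad \bar x=\hat x-\Sigma\mu=(\Sigma\circ\Gamma)\mu.
$$

For large $M$, the point $(\bar x,p)$ is feasible in the continuous relaxation. If $f_{u,v}$ is convex, then $\sum_iv_ip_iq_i\ge\lambda^T(\Sigma\circ C)\lambda$. With $\alpha=\lambda\circ q$, it follows that

$$
\begin{aligned}
f_{u,v}(\bar x,p)&\le h^Tp+\mu^T\Sigma\mu+2\alpha^T(\Sigma\circ\Gamma)\mu-\alpha^T(\Sigma\circ\Gamma)\alpha\\
&\le h^Tp+\mu^T(\Sigma+\Sigma\circ\Gamma)\mu=\Psi(p,C).
\end{aligned}
$$

Thus $\limsup\beta_{\rm lcr}(M)\le V_{\rm lcr}$. ∎

In [13], a quadratic vanishing on the semi-continuous set is shown to have no $x_ix_j$ terms. The next lemma shows what survives of this restriction when variables are added.

**Lemma 1.** *Suppose a reformulation of rank at most $m$ has finite root bound $B$. Then there is a quadratic function $s(x,y)$, nonnegative on $\mathbb R^{2n}$, such that*

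*(a) $f-s\ge B$ on $F_M$;*

*(b) for the support $S$ of any $y\in\mathcal Y$, the matrix $(Q-s_{xx})_{SS}$ is positive semidefinite of rank at most $m$.*

*Proof.* (a) A convex quadratic that is bounded below on a polyhedron attains its minimum. Let $(\bar x,\bar y,\bar w)$ minimize $G$ on $\mathcal P$. Write the quadratic part of $G$ as $\|Ux+U'y+Ww\|^2$, so that ${\rm rank}\,W\le m$. Let $\Pi$ be the orthogonal projector onto $({\rm range}\,W)^\perp$. First-order optimality gives, on $\mathcal P$,

$$
G(x,y,w)\ge B+\|U(x-\bar x)+U'(y-\bar y)+W(w-\bar w)\|^2\ge B+s(x,y),
$$

where $s(x,y)=\|\Pi U(x-\bar x)+\Pi U'(y-\bar y)\|^2$. Minimizing over $w$ proves (a).

(b) Fix $y$. For each $x_S\in[-M,M]^S$, choose an optimal $w$ and record its integer components and its active constraints. By convexity, $w$ minimizes $G(x,y,\cdot)$ on the affine set obtained by fixing those components and imposing those constraints as equations.

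The optimality conditions of this last problem form a linear system whose right-hand side is affine in $x_S$. Applying a pseudoinverse, each record therefore determines an affine map $w(x_S)$. It satisfies $G(x,y,w(x_S))=f(x,y)$ at every $x_S$ with that record.

There are countably many records, and a nonzero polynomial vanishes only on a null set. Hence for some record this equation holds identically. If $L$ is the linear part of the corresponding map and $U_S$ consists of the columns of $U$ indexed by $S$, then $\tilde U=U_S+WL$ satisfies $\tilde U^T\tilde U=Q_{SS}$. Since $\Pi\tilde U=\Pi U_S$,

$$
(Q-s_{xx})_{SS}=\tilde U^T(I-\Pi)\tilde U.
$$

This proves (b). ∎

To state the dependence on $M$, put

$$
H=\|\hat x\|_Q^2+e^Th,\qquad
\delta_M=\frac{3H\sqrt{n\lambda_{\max}(\Sigma)}}{2M},\qquad
\epsilon_M=2\sqrt H\,\delta_M+\delta_M^2.
$$

**Lemma 2.** *If $s$ is a nonnegative quadratic function with $s_{xx}=Q$, and $f-s\ge B$ on $F_M$, then $B\le V_{\rm lin}+\epsilon_M$.*

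*Proof.* We may assume $B\ge0$. Completing the square gives an affine map $\xi$ with $s(x,y)\ge\|x-\xi(y)\|_Q^2$. Let $r(y)=Q(\hat x-\xi(y))$. On $F_M$,

$$
B\le f(x,y)-\|x-\xi(y)\|_Q^2=-2r(y)^Tx+\|\hat x\|_Q^2-\|\xi(y)\|_Q^2+h^Ty.
$$

Minimizing over $x$ gives, for all $y\in\mathcal Y$,

$$
2M\sum_iy_i|r_i(y)|+\|\xi(y)\|_Q^2\le\|\hat x\|_Q^2+h^Ty-B\le H.\tag{3}
$$

Let $-\lambda_i$ be the coefficient of $y_i$ in $r_i$, and put $d(y)=r(y)-\lambda\circ z$. The affine function $d_i$ does not depend on $y_i$, and it equals $r_i$ when $y_i=1$. By (3), $|d_i(y)|\le H/(2M)$ for every binary $y$ with at most $K-1$ ones outside position $i$.

If $y$ has $K$ ones outside position $i$, one of them at $j$, then

$$
d_i(y)=d_i(y-e_j)+d_i(e_j)-d_i(0).
$$

As $K\ge2$, we obtain $|d_i(y)|\le3H/(2M)$ throughout $\mathcal Y$. Hence $\|d(y)\|_\Sigma\le\delta_M$. Using (3) again,

$$
\varphi_\lambda(y)=\|\hat x\|_Q^2-\|\xi(y)+\Sigma d(y)\|_Q^2+h^Ty\ge B-\epsilon_M
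\qquad(y\in\mathcal Y).\quad∎
$$

**Theorem 3.** *For every $M>0$,*

$$
V_{\rm lin}\le\beta_0(M)\le V_{\rm lin}+\epsilon_M.
$$

*Proof.* For rank zero, Lemma 1(b) applied to supports of size two gives $s_{xx}=Q$. Lemma 2 then gives the upper bound.

For the lower bound, fix $\lambda$. Introduce $w_{ij}$ for $i<j$, with the McCormick inequalities

$$
\max\{0,y_i+y_j-1\}\le w_{ij}\le\min\{y_i,y_j\}.
$$

Obtain $\ell_\lambda(y,w)$ from $\varphi_\lambda(y)$ by replacing $y_i^2$ by $y_i$ and $y_iy_j$ by $w_{ij}$. By (1), the objective

$$
G(x,y,w)=\|x-\hat x+\Sigma(\lambda\circ z)\|_Q^2+\ell_\lambda(y,w)\tag{4}
$$

defines a reformulation of rank zero. After adding the valid cut $\ell_\lambda\ge\min_{\mathcal Y}\varphi_\lambda$, its root bound is at least $\min_{\mathcal Y}\varphi_\lambda$. ∎

The right-hand side of this last cut may be hard to compute. The examples in Theorem 6 will not need the cut.

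We now allow positive rank. Let $h_{[m]}=\max_{|S|\le m}\sum_{i\in S}h_i$.

**Theorem 4.** *If $K=n$, then $\limsup_{M\to\infty}\beta_m(M)\le V_{\rm lin}+h_{[m]}$.*

*Proof.* Let $B$ be the limit superior, which lies in $[0,f(0,0)]$. Choose $M_k\to\infty$, with $M_k\ge1$, and reformulations of rank at most $m$ whose root bounds $B_k$ tend to $B$.

The functions from Lemma 1 satisfy $0\le s_k\le f-B_k$ on $F_1$. Each is the squared norm of an affine map, and $F_1$ affinely spans $\mathbb R^{2n}$. Their coefficients are therefore bounded. A subsequence converges to a quadratic $s\ge0$ with $f-s\ge B$ on $F_\infty=\bigcup_MF_M$. Since $e\in\mathcal Y$, the matrix $E=Q-s_{xx}$ is positive semidefinite of rank at most $m$.

Choose $S$ with $|S|={\rm rank}\,E$ and $E_{SS}\succ0$. Let $g$ be the quadratic obtained by minimizing $f-s$ over $x_S\in\mathbb R^S$. Then

$$
g_{xx}=E-E_{\cdot S}E_{SS}^{-1}E_{S\cdot}=0.
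$$

Thus $s'=f-g$ satisfies $s'\ge s\ge0$ and $s'_{xx}=Q$. At points of $F_\infty$ with $y_S=e$, the variables $x_S$ are unrestricted, so $f-s'=g\ge B$ there.

Let $y^S$ be $y$ with its entries in $S$ replaced by ones, and set $s''(x,y)=s'(x,y^S)$. If $(x,y)\in F_\infty$, then $(x,y^S)\in F_\infty$, and hence

$$
f(x,y)-s''(x,y)\ge B-h_{[m]}.
$$

Apply Lemma 2 to $s''$ and let $M\to\infty$. ∎

## 4 Fixed-cost subset selection

It remains to compare $V_{\rm lin}$ with $V_{\rm lcr}$. We do so by rounding a moment pair to a probability distribution. The first lemma holds for every $K$.

**Lemma 3.** *Let $(p,C)$ be an interior pair and $R\ge1$. Suppose a random vector $y'\in\mathcal Y$, with mean $p'$ and covariance $C'$, satisfies $h^Tp'\le R\,h^Tp$ and*

$$
\mu^T(\Sigma+\Sigma\circ\Gamma)\mu\le R\,\mu^T(\Sigma+\Sigma\circ\Gamma')\mu
\quad\text{whenever }{\rm supp}(\mu)\subseteq{\rm supp}(q').\tag{5}
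$$

*Here $q'$ and $\Gamma'$ are formed from $(p',C')$. Then $V_{\rm lin}\le R\,\Psi(p,C)$.*

*Proof.* For every $\lambda$, we have $\min_{\mathcal Y}\varphi_\lambda\le\mathbb E\varphi_\lambda(y')=\Phi_\lambda(p',C')$. Thus $V_{\rm lin}\le\Psi(p',C')$. Inserting the hypotheses in (2) and rescaling $\mu$ by $R$ gives $\Psi(p',C')\le R\,\Psi(p,C)$. ∎

By the Schur product theorem, (5) holds in particular if $R\Gamma'\succeq\Gamma$ on the indices in ${\rm supp}(q')$.

### 4.1 Upper bounds

The next lemma uses a Poisson process to reproduce correlations among events whose probabilities have very different sizes.

**Lemma 4.** *Let $\Delta\ge1$ and $R=\sqrt{(\ln\Delta)/2}+4$. Let $\Gamma\succeq0$ have positive diagonal entries $\gamma_i$ with $\gamma_{\max}/\gamma_{\min}\le R\Delta$. For every $a>0$, there is a random binary vector with $p_i'<1$ and*

$$
p_i'\le a\gamma_i\quad\text{for all }i,\qquad
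\Gamma'\succeq\frac{a}{R(R-2)}\,\Gamma.
$$

*Proof.* Write $\Gamma_{ij}=\omega_i^T\omega_j$. Let $\nu$ be the product measure on triples $(t,g,\tau)$, where $t>0$ has Lebesgue measure, $g$ is a standard Gaussian vector, and $\tau$ is uniform on $[0,1]$. Put

$$
t_0=\frac{\gamma_{\min}}{4R^2},\qquad t_1=R^2\gamma_{\max},\qquad
\psi(t)=t^{-1/2}\,\mathbf 1[t_0\le t\le t_1].
$$

For $R\ge4$ we have $\ln(4R^5)\le8R-23$, as is seen by checking $R=4$ and differentiating. Therefore

$$
L:=\int\psi^2dt\le\ln(4R^5\Delta)\le2(R-2)^2+1\le\frac{2(R-2)(R-1)^2}{R}.\tag{6}
$$

Components of $g$ orthogonal to $\omega_i$ are independent of $\omega_i^Tg$. Hence

$$
\int\psi(t)\,g\,\mathbf 1[\omega_i^Tg\ge\sqrt t\,]\,d\nu=\theta_i\omega_i
$$

for some scalar $\theta_i$. To estimate it, let $\xi=\max\{\omega_i^Tg,0\}$. The Gaussian moments give

$$
\mathbb E\xi\le\tfrac12\gamma_i^{1/2},\qquad
\mathbb E\xi^2=\tfrac12\gamma_i,\qquad
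\mathbb E\xi^3\le\gamma_i^{3/2}.
$$

Moreover,

$$
\int_0^{\xi^2}\psi\,dt\ge2\xi-2\sqrt{t_0}-2\max\{\xi-\sqrt{t_1},0\}
\ge2\xi-2\sqrt{t_0}-\frac{\xi^2}{2\sqrt{t_1}}.
$$

Consequently,

$$
\theta_i\gamma_i=\mathbb E\Big[\xi\int_0^{\xi^2}\psi\,dt\Big]
\ge\gamma_i-\sqrt{t_0\gamma_i}-\frac{\gamma_i^{3/2}}{2\sqrt{t_1}}
\ge(1-1/R)\gamma_i.
$$

We equalize the factors $\theta_i$ by defining

$$
A_i=\{(t,g,\tau):\ \omega_i^Tg\ge\sqrt t,\ \ \tau\le(1-1/R)/\theta_i\}.
$$

Then $\nu(A_i)\le\gamma_i/2$ and $\int_{A_i}\psi g\,d\nu=(1-1/R)\omega_i$.

Let $N_{ij}=\nu(A_i\cap A_j)$. The functions $\psi g_k/\sqrt L$ are orthonormal in $L^2(\nu)$. By Bessel's inequality, every vector $\alpha$ satisfies

$$
\alpha^TN\alpha=\int\Big(\sum_i\alpha_i\mathbf 1_{A_i}\Big)^2d\nu
\ge\frac{(1-1/R)^2}{L}\,\alpha^T\Gamma\alpha.\tag{7}
$$

Take a Poisson process of intensity $2a\nu$, and set $y_i'=1$ if and only if it has a point in $A_i$. Then $q_i'=\exp(-2a\nu(A_i))>0$ and $p_i'\le a\gamma_i$. The probability that $y_i'=y_j'=0$ is $\exp(-2a\nu(A_i\cup A_j))$, so

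$$
\Gamma'_{ij}=\exp(2aN_{ij})-1.
$$

All entrywise powers of $N$ are positive semidefinite. Expanding the exponential therefore gives $\Gamma'\succeq2aN$. Now (6) and (7) prove the claim. ∎

**Theorem 5.** *Let $K=n$. Then $V_{\rm lin}\le R\,V_{\rm lcr}$ for each of the following values:*

*(a) $R=\sqrt n$;*

*(b) $R=\sqrt{(\ln\Delta)/2}+4$, where $h>0$ and $\Delta=e^Th/\min_ih_i$, so that $\Delta=n$ for equal costs;*

*(c) $R=\sqrt{(\ln\kappa)/2}+4$.*

*Proof.* Fix an interior pair. It suffices to construct $y'$ as in Lemma 3.

(a) Choose independent $y_i'$ with $p_i'/q_i'=\sqrt n\,\gamma_i$. Then $p'\le\sqrt n\,p$. Also,

$$
\sqrt n\,\Gamma'=n\,{\rm diag}(\gamma)\succeq\Gamma,
$$

because a correlation matrix of order $n$ has no eigenvalue above $n$.

In (b) and (c), let $J=\{i:p_i<1/R\}$ and set $y_i'=1$ outside $J$. For those indices $p_i'\le Rp_i$. For the remaining ones,

$$
(R-1)\gamma_i\le Rp_i<1\qquad(i\in J).\tag{8}
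$$

If $J$ is empty, Lemma 3 applies at once, so assume it is not.

(b) Put $P=\sum_{i\in J}h_i\gamma_i$ and $\gamma_0=P/((R-2)e^Th)$. For $i\in J$, we have $\gamma_i\le(R-2)\Delta\gamma_0$. Thus the diagonal entries of $\Gamma_{JJ}+\gamma_0I$ have ratios at most $R\Delta$.

Apply Lemma 4 to this matrix with $a=R-2$. It gives $R\Gamma'_{JJ}\succeq\Gamma_{JJ}$, and hence (5). By (8),

$$
\sum_{i\in J}h_ip_i'\le(R-2)(P+\gamma_0e^Th)=(R-1)P\le R\sum_{i\in J}h_ip_i.
$$

(c) Split $J$ into $J_0=\{i\in J:\gamma_i<1/\kappa\}$ and $J_1=J\setminus J_0$. Set $y_i'=0$ on $J_0$. On $J_1$, the numbers $\gamma_i$ lie in $[1/\kappa,1]$. Apply Lemma 4 there with $\Delta=\kappa$ and $a=R-1$. By (8), $p'\le Rp$. Also,

$$
R\,\Gamma'_{J_1J_1}\succeq\frac{R-1}{R-2}\,\Gamma_{J_1J_1}.
$$

Write a vector supported on $J$ as $\mu=\mu^0+\mu^1$, with $\mu^k$ supported on $J_k$. Let $D=\Sigma\circ\Gamma$. Since $D\preceq\lambda_{\max}(\Sigma)\,{\rm diag}(\gamma)$,

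$$
\|\mu^0\|_D^2\le\lambda_{\min}(\Sigma)\|\mu^0\|^2\le\|\mu\|_\Sigma^2.
$$

The Cauchy–Schwarz inequality now gives

$$
\|\mu\|_D^2\le\frac{R-1}{R-2}\|\mu^1\|_D^2+(R-1)\|\mu^0\|_D^2
\le R\,\mu^T(\Sigma\circ\Gamma')\mu+(R-1)\|\mu\|_\Sigma^2.
$$

Adding $\|\mu\|_\Sigma^2$ proves (5). ∎

Theorems 2–5 have the following consequence.

**Corollary 1.** *Let $K=n$, and let $R$ be any of the values in Theorem 5. Then*

*(a) $\beta_0(M)\le R\,\beta_{\rm lcr}(M)+\epsilon_M$ for every $M>0$;*

*(b) $\limsup_{M\to\infty}\beta_m(M)\le R\,V_{\rm lcr}+h_{[m]}$.*

### 4.2 Matching examples

Our examples have $\Sigma=ee^T+\epsilon I$ with $\epsilon>0$. For $t>0$, let

$$
\Gamma=t\hat x\hat x^T,\qquad p_i=\frac{\gamma_i}{1+\gamma_i},\qquad C={\rm diag}(q)\,\Gamma\,{\rm diag}(q).
$$

This is a moment pair whenever $e^Tp\le K$. Since $\Sigma\circ\Gamma\succeq t\hat x\hat x^T$, formula (2) gives

$$
V_{\rm lcr}\le\frac1t+t\sum_ih_i\hat x_i^2.\tag{9}
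$$

When $K=n$, every $t>0$ is allowed, and so

$$
V_{\rm lcr}\le2\Big(\sum_ih_i\hat x_i^2\Big)^{1/2}.\tag{10}
$$

**Theorem 6.** *Let $K=n$.*

*(a) For every $n\ge2$, the supremum of $V_{\rm lin}/V_{\rm lcr}$ over instances with $V_{\rm lcr}>0$ is $\sqrt n$.*

*(b) For even $n\to\infty$, there are instances with equal positive costs and $n\le\kappa=O(n\ln^3n)$ such that*

$$
\frac{V_{\rm lin}}{V_{\rm lcr}}\ge\sqrt{\frac{\ln n}{2}}-o(1)=\sqrt{\frac{\ln\kappa}{2}}-o(1).
$$

*In both parts, the lower bounds are achieved by reformulation (4) with only the McCormick inequalities added.*

*Proof.* Let $\sigma\ge2$. Split the indices into two nonempty chains, one positive and one negative. For a chain of length $k$, choose

$$
0=\Lambda_0<\sigma\le\Lambda_1<\dots<\Lambda_k,
$$

using the same final value for both chains. If $i$ is the $j$th index of a chain, use the sign of that chain to define

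$$
\lambda_i=\pm(\Lambda_j-\Lambda_{j-1}),\qquad
\eta_i=\Lambda_j^2-\Lambda_{j-1}^2,\qquad
\hat x_i=\frac{\lambda_i}{\eta_i},\qquad
h_i=(1+2\sigma^{-2})\eta_i.
$$

Take $\epsilon=\sigma^{-2}\|\lambda\|^{-2}$, and put

$$
T=\lambda^T\hat x=\sum_i\eta_i\hat x_i^2
=\sum_{\text{both chains}}\ \sum_j\frac{\Lambda_j-\Lambda_{j-1}}{\Lambda_j+\Lambda_{j-1}}\ge2.
$$

Since $|\hat x_i|\le1/\sigma$, we have $h_i-2\lambda_i\hat x_i\ge\eta_i$. Since $e^T\lambda=0$,

$$
\ell_\lambda(y,w)=2T+\sum_i(h_i-2\lambda_i\hat x_i)y_i
-\Big[\sum_i\lambda_i^2y_i+2\sum_{i<j}\lambda_i\lambda_jw_{ij}\Big]
-\epsilon\sum_i\lambda_i^2z_i.
$$

For indices in different chains, use $w_{ij}\ge0$. Within a chain, bound $w_{ij}$ by the indicator of the later index. The bracket is then at most $\eta^Ty$, because

$$
(\Lambda_j-\Lambda_{j-1})^2+2(\Lambda_j-\Lambda_{j-1})\Lambda_{j-1}=\Lambda_j^2-\Lambda_{j-1}^2.
$$

Thus $\ell_\lambda\ge2T-\sigma^{-2}$ on the continuous relaxation. Both $V_{\rm lin}$ and the root bound of (4) are at least this number. In particular, $V_{\rm lcr}>0$ by Theorem 5(a). By (10), their ratios to $V_{\rm lcr}$ are at least

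$$
\frac{2T-\sigma^{-2}}{2\sqrt{T(1+2\sigma^{-2})}}\ge(1-2\sigma^{-2})\sqrt T.\tag{11}
$$

(a) Give the positive chain $n-1$ indices with $\Lambda_j=\sigma^j$. Give the negative chain one index with $\Lambda_1=\sigma^{n-1}$. As $\sigma\to\infty$, we have $T\to n$. Now (11) and Theorem 5(a) prove the claim.

(b) Give both chains length $n/2$, with $\Lambda_j=\sigma\sqrt j$ and $\sigma^2=\ln n$. Then every $h_i$ equals $\sigma^2+2$, and

$$
T=2\sum_{j=1}^{n/2}\frac1{(\sqrt j+\sqrt{j-1})^2}
\ge2+\frac12\sum_{j=2}^{n/2}\frac1j\ge\frac{\ln n}{2}.
$$

Also $T=O(\ln n)$ and $\|\lambda\|^2=\sigma^2T$. Hence

$$
\kappa=1+n/\epsilon=1+n\sigma^4T=O(n\ln^3n).
$$

Inequality (11) completes the proof. ∎

The following example shows that linearization can leave almost the entire gap open, and that the term $h_{[m]}$ in Theorem 4 is tight.

**Example 1.** Let $n=K=2$, $h=e$, $\Sigma=ee^T+\epsilon I$ and $\hat x=\sqrt{\epsilon/2}\,(1,-1)^T$. Then $\|\hat x\|_Q^2=1$, so the optimal value is $1$. By (10) and Theorem 5(a), $V_{\rm lin}\le3\sqrt\epsilon$.

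One quadratically entering variable closes this gap. Let $\xi=\hat x^TQx$, impose

$$
\max\{y_1,y_2\}\le w\le\min\{1,y_1+y_2\},
$$

and use the objective

$$
G=\big[\|x-\hat x\|_Q^2-(\xi-1)^2\big]+(\xi-w)^2+1-w+y_1+y_2.
$$

By the Cauchy–Schwarz inequality, the bracket is a positive semidefinite form in $x-\hat x$. At feasible points, either $w=1$ or $w=\xi=0$, so $G=f$. On the continuous relaxation, $G\ge1$. This construction is an LCR version of a rank-one inequality from [2].

Now take $k$ independent copies, with $K=n=2k$. The optimal value is $k$, while $V_{\rm lin}\le3k\sqrt\epsilon$. Treating $m\le k$ copies as above and applying Theorem 4 gives

$$
m\le\limsup_{M\to\infty}\beta_m(M)\le m+3k\sqrt\epsilon.
$$

For small $\epsilon$ and large $M$, closing a fixed fraction of the gap therefore requires rank proportional to $n$, however many linearly entering variables and cuts are used.

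## 5 Cardinality constrained subset selection

The distributions in Section 4 may select many variables at once, so they cannot be used when $K<n$. The possible gain is indeed larger in that case.

**Theorem 7.** *(a) For all $2\le K\le n$, we have $V_{\rm lin}\le4n\,V_{\rm lcr}$.*

*(b) For every even $n$ and $2\le K<n$, there is an instance with $h=0$ and $\kappa=1+n^2/K^2$ for which*

$$
V_{\rm lin}\ge\frac{n-K}{2K}\,V_{\rm lcr}>0.
$$

*Proof.* (a) Fix an interior pair. The polytope $\{p\in[0,1]^n:e^Tp\le K\}$ is integral, so some random $\tilde y\in\mathcal Y$ has mean $p$. Obtain $y'\in\mathcal Y$ by resetting each coordinate to zero, independently, with probability $\theta_i=q_i/(1+q_i)$.

Then $p'\le p$ and $q_i'=2q_i/(1+q_i)$. Conditioning on $\tilde y$ gives

$$
C'\succeq{\rm diag}\big(p_i\theta_i(1-\theta_i)\big)
={\rm diag}\Big(\frac{p_iq_i}{(1+q_i)^2}\Big).
$$

Hence $\Gamma'\succeq{\rm diag}(\gamma)/4\succeq\Gamma/(4n)$, and Lemma 3 applies with $R=4n$.

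(b) Let $\hat x\in\{-1,1\}^n$ satisfy $e^T\hat x=0$, and let $\Sigma=ee^T+(K^2/n)I$. In (9), take $t=K/(n-K)$, for which $e^Tp=K$. This gives $V_{\rm lcr}\le(n-K)/K$.

For $\lambda=a\hat x$ with $a>0$, every $y\in\mathcal Y$ satisfies

$$
\varphi_\lambda(y)=2a\,e^Tz-a^2(\hat x^Ty)^2-\frac{a^2K^2}{n}\,e^Tz
\ge2a(n-K)-2a^2K^2.
$$

Maximizing over $a$ gives $V_{\rm lin}\ge(n-K)^2/(2K^2)$. Positivity of $V_{\rm lcr}$ follows from (a). ∎

For fixed $K\ge2$, the worst-case gain is therefore of order $n$. In these examples it is at least of order $\sqrt\kappa$, so the logarithmic bound of Theorem 5(c) does not extend to cardinality constraints.

## 6 Concluding remarks

For strictly convex subset selection with $M\to\infty$, the best root bound obtainable by linearization is $\sup_\lambda\min_y\varphi_\lambda(y)$, whereas the optimal value is $\min_y\max_\lambda\varphi_\lambda(y)$. For $\ell_0$-penalized regression, the $2n$ parameters of [13] already come within a factor $\sqrt{(\ln n)/2}+4$ of every such linearization. This factor is best possible up to the additive constant. Beyond that limit, each quadratically entering variable is worth at most one fixed cost.

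These results concern root bounds of reformulations that keep every feasible point. They do not cover nonlinear constraints, reductions that discard suboptimal points, or models with sign constraints or minimum buy-in thresholds. The exact dependence on $K$ in Theorem 7 remains open.
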